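# Global Air-Velocity and Attitude Estimation from Pitot and Barometric Measurements under a Known Airspeed Bound, with Error Bounds Explicit in the Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of attitude, air velocity and altitude from an IMU, Pitot probes, a barometer and a magnetometer. Tchonkeu, Berkane and Hamel obtained local exponential stability for this problem under uniform observability (UO). Assuming a known airspeed bound and a non-vertical magnetic field, we prove two results.

(i) From every initial guess, a self-tuning observer has air-velocity error $O(e^{-ct/L}+\varepsilon L^2)$ and attitude error $O(e^{-ct/L}/(1+t)+\varepsilon L)$, provided $\varepsilon L^2$ is below a constant. Here $\varepsilon$ bounds the disturbances and $L$ is an excitation time of the flight up to time $t$. The observer knows neither, and the constants do not depend on the excitation. UO corresponds to bounded $L$. Without disturbances, $L=o(t)$ already gives convergence, so the excitation may die out.

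(ii) With a single probe, no estimator improves the worst-case orders $L$, $\varepsilon L^2$ and $\varepsilon L$ of the settling time and of the two errors.

## 1. Introduction

A small aircraft without satellite navigation must infer its attitude and air velocity from a few onboard sensors. A forward Pitot probe senses one velocity component, so the lateral component is revealed only by turning. Since turns are often gentle or far apart, it matters how much turning an observer needs and what accuracy that turning buys.

Local Riccati observers using partial velocity measurements were given by Hua et al. (2017) and, for Pitot probes, by Oliveira et al. (2024). Tchonkeu et al. (2025) added a barometer and a magnetometer. Their main theorem gives local exponential stability when the linearization along the true trajectory is uniformly observable.

Almost-global results followed. Tchonkeu et al. (2026a) use Pitot probes without a barometer and require persistent excitation (PE) of the probe directions in three dimensions, which fails for one probe in a level turn. Tchonkeu et al. (2026b) estimate attitude with a barometer and no probe, under PE of the inertial specific force. Berkane (2026) characterizes UO for two related classes of linear systems. All these stability theorems assume uniform excitation, and they do not quantify how performance degrades as it weakens.

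We replace the local theorem of Tchonkeu et al. (2025) by a global and quantitative one, for a new observer that uses a bound on the airspeed. To each flight we attach an excitation time $L$. Under UO with window $T\ge1$ and level $\mu\le1$, it can be taken of order $T/\sqrt\mu$. When $\varepsilon L^2$ is small, the observer settles in time $O(L)$ and then has errors $O(\varepsilon L^2)$ in air velocity and $O(\varepsilon L)$ in attitude. For a single probe, these orders are optimal in the worst case. With exact data, the observer also converges on flights that are not uniformly observable, including some whose lateral excitation has finite total energy.

Several ingredients are known:

- Estimating the vertical in $\mathbb R^3$ rather than on the sphere follows Martin et al. (2016) and Benallegue et al. (2023).
- Averaging the accelerometer to exploit bounded velocity appears in Laidig and Seel (2023).
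- We use the standard Riccati Lyapunov function (Hamel and Samson, 2017), a projection of the type of Pomet and Praly (1992), and the TRIAD construction (Black, 1964).

The new element is a rule that sets the averaging time from the Riccati solution, together with an analysis whose constants are independent of the excitation.

Sections 2 and 3 give the notation and the model, and Section 4 the observer. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 concludes, and the appendices prove the lemmas.

## 2. Preliminary Material

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_I$ for the $L^2$ norm on an interval $I$. The canonical basis of $\mathbb R^3$ is $e_1,e_2,e_3$. We set $J=[e_1\ e_2]$, $u^\times v=u\times v$, $s_+=\max\{s,0\}$ and $\operatorname{sat}(s)=\min\{s_+,1\}$. For $u\times v\ne0$, let

$$
\mathcal F(u,v)=\left[\frac{u}{|u|}\quad \frac{u\times v}{|u\times v|}\quad \frac{u\times(u\times v)}{|u|\,|u\times v|}\right]\in \mathrm{SO}(3). \tag{1}
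$$

This map is smooth, and $\mathcal F(Qu,Qv)=Q\mathcal F(u,v)$ for $Q\in\mathrm{SO}(3)$.

Units are fixed throughout. The letters $c,C$, with or without indices, denote positive constants that depend only on the quantities $g,\bar v,\|B\|,m_{\mathcal I}$ introduced below. Unindexed constants may change from line to line.

## 3. Problem Description

Let $R\in\mathrm{SO}(3)$ be the attitude, $z=R^\top e_3$ the tilt, $V_a$ the body-frame air velocity and $h$ the vertical coordinate. With angular velocity $\omega$, specific force $a$ and gravity constant $g$, the motion obeys

$$
\dot R=R\omega^\times,\qquad \dot V_a=-\omega\times V_a+gz+a+n_w,\qquad \dot h=z^\top V_a+n_h. \tag{2}
$$

The terms $n_w$ and $n_h$ account for wind acceleration and vertical wind. Both vanish in Tchonkeu et al. (2025). The measurements are

$$
\begin{gathered}
\omega_y=\omega+n_\omega,\qquad a_y=a+n_a,\\
y_p=B^\top V_a+n_p,\qquad y_b=h+n_b,\qquad y_m=R^\top m_{\mathcal I}+n_m,
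\end{gathered}\tag{3}
$$

where the unit columns of $B\in\mathbb R^{3\times m}$ are the probe directions and $m_{\mathcal I}$ is the unit magnetic field.

**Assumption 1.** A bound $\bar v>0$ with $|V_a|\le\bar v$ is known, and $e_3\times m_{\mathcal I}\neq0$. The signals $\omega$ and $a$ are measurable and locally bounded. Each disturbance in (2)–(3) is measurable and has norm at most $\varepsilon$ at all times.

The probes sense horizontal velocities through the matrix $\Pi=B^\top R^\top J$.

**Definition 1.** A number $L\ge1$ is an *excitation time on $[0,t]$* if

$$
\|\xi\|_I^2\le L^2\left(\|\dot\xi\|_I^2+\|\Pi\xi\|_I^2\right) \tag{4}
$$

for every interval $I\subset[0,t]$ of length $L$ and every absolutely continuous $\xi:I\to\mathbb R^2$.

Informally, a slowly varying horizontal velocity error cannot hide from the probes for longer than $L$. The condition is empty for $L>t$, so $1+t$ is an excitation time for every flight. Our objective is an observer whose errors are controlled by every admissible $L$ at once.

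## 4. Proposed Observer Design

The observer has states $\hat z,\hat V_a\in\mathbb R^3$ and $\hat h\in\mathbb R$, a symmetric matrix $P\in\mathbb R^{4\times4}$, and a scalar averaging time $M$. The estimates evolve as

$$
\begin{aligned}
\dot{\hat z}&=-\omega_y\times\hat z-\frac{\delta_v}{gM},\\
\dot{\hat V}_a&=-\omega_y\times\hat V_a+g\hat z+a_y-\delta_v,\\
\dot{\hat h}&=\hat z^\top\hat V_a-\delta_h .
\end{aligned}\tag{5}
$$

Put $\kappa=g/(8\bar v)$ and

$$
A=\begin{bmatrix}-\omega_y^\times&0\\ \kappa\hat z^\top&0\end{bmatrix},\qquad H=\begin{bmatrix}B^\top&0\\0&1\end{bmatrix}.
$$

The matrix $P$ solves the Riccati equation

$$
\dot P=AP+PA^\top-PH^\top HP+I_4,\qquad P(0)=I_4. \tag{6}
$$

Let $P_v$ be its upper left $3\times3$ block, $P_h$ its last diagonal entry, and $p=1+\operatorname{tr}P_v$. The innovation terms are

$$
\begin{bmatrix}\delta_v\\ \kappa\delta_h\end{bmatrix}
=PH^\top\begin{bmatrix}B^\top\hat V_a-y_p\\ \kappa(\hat h-y_b)\end{bmatrix}+\nu P\begin{bmatrix}\hat V_a\\0\end{bmatrix}. \tag{7}
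$$

The last term keeps $\hat V_a$ bounded. Let $\delta_v^0$ be the value of $\delta_v$ for $\nu=0$. We set $\nu=0$ if $|\hat V_a|\le\bar v$, and otherwise

$$
\nu=\operatorname{sat}\!\left(\frac{|\hat V_a|}{\bar v}-1\right)\frac{\big(\hat V_a^\top(g\hat z+a_y-\delta_v^0)\big)_+}{\hat V_a^\top P_v\hat V_a}. \tag{8}
$$

The averaging time grows until it dominates $p$:

$$
\dot M=\sigma:=\operatorname{sat}\!\left(2-\frac{M}{12p}\right),\qquad M(0)=8. \tag{9}
$$

Thus $\sigma=1$ if $M\le12p$, and $\sigma=0$ if $M\ge24p$.

The attitude estimate is the output

$$
\hat R=\mathcal F(e_3,m_{\mathcal I})\,\mathcal F(\hat z,y_m)^\top, \tag{10}
$$

with $\hat R=I_3$ when $\hat z\times y_m=0$. Since $\hat R$ is not a continuous state, the topology of $\mathrm{SO}(3)$ does not obstruct global convergence. The magnetometer enters only through (10).

The initial estimates are arbitrary subject to

$$
|\hat z(0)|=1,\qquad |\hat V_a(0)|\le\bar v,\qquad |\hat h(0)-y_b(0)|\le1. \tag{11}
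$$

Any attitude guess $\hat R_0$ is allowed, through $\hat z(0)=\hat R_0^\top e_3$. Velocity and altitude guesses are first projected onto the sets in (11). With exact data, this does not increase their errors.

Define the errors $\tilde z=\hat z-z$, $\tilde V=\hat V_a-V_a$, $\tilde h=\hat h-h$ and $x=(\tilde V,\kappa\tilde h)$. They satisfy

$$
\begin{aligned}
\dot{\tilde z}&=-\omega_y\times\tilde z-\frac{\delta_v}{gM}-n_\omega\times z,\\
\dot{\tilde V}&=-\omega_y\times\tilde V+g\tilde z-\delta_v-n_\omega\times V_a+n_a-n_w,\\
\dot{\tilde h}&=\hat z^\top\tilde V+V_a^\top\tilde z-\delta_h-n_h .
\end{aligned}\tag{12}
$$

The innovation cancels in the variable $\zeta=gM\tilde z-\tilde V$. Indeed,

$$
g\tilde z=\frac{\zeta+\tilde V}{M},\qquad 
\dot\zeta=-\omega_y\times\zeta-\frac{1-\sigma}{M}(\zeta+\tilde V)+r,\qquad |r|\le C_0\varepsilon M. \tag{13}
$$

For the velocity and altitude errors, set

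$$
\mathcal V=x^\top P^{-1}x,\qquad \lambda=(\lambda_v,\lambda_h)=P^{-1}x,\qquad \mathcal D=|\lambda|^2+|Hx|^2 .
$$

Equation (6) gives

$$
\tfrac{d}{dt}P^{-1}=-P^{-1}A-A^\top P^{-1}+H^\top H-P^{-2}. \tag{14}
$$

The projection contributes $-2\nu\tilde V^\top\hat V_a$ to $\dot{\mathcal V}$. This is nonpositive, because $\nu>0$ forces $|\hat V_a|>|V_a|$. Hence (7), (12) and (14) yield

$$
\dot{\mathcal V}\le-\mathcal D+2g\lambda_v^\top\tilde z+2\kappa\lambda_hV_a^\top\tilde z+C\varepsilon\sqrt{\mathcal D}. \tag{15}
$$

No linearization is involved in (12)–(15).

## 5. Observability and Stability Analysis

We call a flight *$(T,\mu)$-exciting on $[0,t]$* if

$$
\frac1T\int_{I}\Pi^\top\Pi\,ds\ge\mu I_2 \tag{16}
$$

for every interval $I\subset[0,t]$ of length $T$. The first lemma turns such conditions into excitation times.

**Lemma 1.** *Let $1\le T\le\Delta$ and $0<\mu\le1$. Suppose that every interval of length $\Delta$ in $[0,t]$ contains an interval of length $T$ satisfying (16). Then every $L\ge C(\Delta+\sqrt{\Delta T/\mu})$ is an excitation time on $[0,t]$. In particular, a $(T,\mu)$-exciting flight has excitation time $CT/\sqrt\mu$.*

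*Proof.* See Appendix A.

For example, a survey pattern made of identical U-turns and straight legs of duration $\Delta$ has $L=O(\Delta)$.

The lemma also covers the hypothesis of Tchonkeu et al. (2025). Their pair $(A^\star,C^\star)$ is the linear system

$$
\dot x_1=0,\qquad \dot x_2=-(Ra)\times x_1,\qquad \dot x_3=e_3^\top x_2,
$$

with outputs $B^\top R^\top(RV_a\times x_1+x_2)$, $-m_{\mathcal I}\times x_1$ and $x_3$. For $\alpha\in\mathbb R^2$, the constant solution $(0,J\alpha,0)$ has output $(\Pi\alpha,0,0)$. So UO with window $T$ and level $\mu$ implies (16) with the same constants. By joining windows and lowering $\mu$, we may assume $T\ge1$ and $\mu\le1$.

UO also forces $e_3\times m_{\mathcal I}\ne0$, since otherwise the solution $(e_3,e_3\times RV_a,0)$ has zero output. Condition (16) is the first PE condition of their Lemma 1, written with $R^\top$ as in their output matrix. Their second condition, on the horizontal acceleration, is not needed here.

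The next lemma requires no excitation.

**Lemma 2.** *Under Assumption 1, the observer (5)–(11) has a unique solution on $[0,\infty)$, with $P>0$ and*

$$
|\tilde V|\le3\bar v,\qquad p\le3M,\qquad |\zeta|\le C(1+\varepsilon M^2),\qquad |\tilde z|\le C_2\left(\frac1M+\varepsilon M\right). \tag{17}
$$

*Proof.* See Appendix B.

The Riccati equation uses the estimated vertical, which may initially be far from the true one. By (17), the growth of $M$ corrects this, and then $p$ reflects the true excitation and stops $M$.

**Lemma 3.** *Under Assumption 1, if $L$ is an excitation time on $[0,t]$ and $\varepsilon L^2\le c$, then $M\le CL$ and $\varepsilon M^2\le1$ on $[0,t]$.*

*Proof.* See Appendix C.

**Theorem 1.** *Consider (2)–(3) under Assumption 1, with the observer (5)–(11). There are $c,C>0$, depending only on $g,\bar v,\|B\|,m_{\mathcal I}$, with the following property. If $L$ is an excitation time on $[0,t]$ and $\varepsilon L^2\le c$, then at time $t$*

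$$
|\tilde V|+|\tilde h|\le C\left(e^{-ct/L}+\varepsilon L^2\right), \tag{18}
$$

$$
|\tilde z|+\|\hat R-R\|\le C\left(\frac{e^{-ct/L}}{1+t}+\varepsilon L\right). \tag{19}
$$

*Moreover, with $d_0=|\tilde z(0)|+|\tilde V(0)|+|\tilde h(0)|$,*

$$
|\tilde V|+|\tilde h|+|\tilde z|+\|\hat R-R\|\le CL^2\left(d_0e^{-ct/L}+\varepsilon\right). \tag{20}
$$

*Proof.* We work on $[0,t]$. By Lemmas 2 and 3, we have $8\le M\le CL$, $\varepsilon M^2\le1$ and $|\zeta|+|\hat z|\le C$ there. Put $Y=M\mathcal V$ and $q=p/M\le3$.

*Step 1: the velocity loop.* The Cauchy–Schwarz inequality gives $|\tilde V|^2\le(p-1)\mathcal V\le qY$. Since $\mathcal V=\lambda_v^\top\tilde V+\kappa\lambda_h\tilde h$ and $|\kappa\lambda_h\tilde h|\le\mathcal D/2$, we have

$$
\lambda_v^\top\tilde V\le\mathcal V+\tfrac12\mathcal D,\qquad \mathcal V\le|\tilde V|\sqrt{\mathcal D}+\tfrac12\mathcal D. \tag{21}
$$

Also $|\tilde V|\sqrt{\mathcal D}\le\frac12\mathcal V+\frac12(p-1)\mathcal D$. So the second inequality gives $\mathcal V\le p\mathcal D$, that is, $M^2\mathcal D\ge Y/q$.

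Insert $g\tilde z=(\zeta+\tilde V)/M$ in (15), and use (21) and $\kappa\bar v=g/8$:

$$
\dot{\mathcal V}\le-\mathcal D+\frac{2\mathcal V+\mathcal D}{M}+2\sqrt{\mathcal D}\,\frac{9|\zeta|+|\tilde V|}{8M}+C\varepsilon\sqrt{\mathcal D}.
$$

The third term is at most $\mathcal D/4+(11|\zeta|^2+|\tilde V|^2/8)/M^2$, and the fourth is at most $\mathcal D/8+C\varepsilon^2$. As $\mathcal D/M\le\mathcal D/8$, we obtain

$$
M\dot Y\le(\sigma+2)Y-\tfrac12M^2\mathcal D+11|\zeta|^2+\tfrac18|\tilde V|^2+C\varepsilon^2M^2. \tag{22}
$$

By (21), $Y\le3\bar vM\sqrt{\mathcal D}+M^2\mathcal D/16\le M^2\mathcal D/8+36\bar v^2$. Hence (22) gives $M\dot Y\le-Y+C$. Since $Y(0)\le C$ by (11), it follows that $Y\le C$.

*Step 2: the coupled loops.* From (13),

$$
M\tfrac{d}{dt}|\zeta|^2\le(1-\sigma)\left(|\tilde V|^2-|\zeta|^2\right)+C\varepsilon M^2|\zeta|.
$$

Let $U=22|\zeta|^2+Y$, so that $U\le C$. Combining the last inequality with (22) gives

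$$
M\dot U\le22\left(\sigma-\tfrac12\right)|\zeta|^2+\beta Y+C\varepsilon M^2\sqrt U+C\varepsilon^2M^2,
$$

where

$$
\beta=\sigma+2-\frac1{2q}+\frac q8+22(1-\sigma)q .
$$

If $\sigma=1$, then $\beta\le3+3/8<7/2$. If $\sigma<1$, then $q<1/12$ by (9), and $\beta\le3-6+1/96+11/6<-1/2$. In both cases $\beta\le4\sigma-\frac12$. By Young's inequality,

$$
M\dot U\le\left(4\sigma-\tfrac14\right)U+C_3\varepsilon^2M^4 .
$$

Since $M\frac{d}{dt}M^4=4\sigma M^4$, the function $Z=U-4C_3\varepsilon^2M^4$ satisfies

$$
M\dot Z\le\left(4\sigma-\tfrac14\right)Z,\qquad Z\le C. \tag{23}
$$

*Step 3: decay.* Let $\vartheta(s)=s/M(s)$ and $F=Ze^{\vartheta/4}$. Since $M\dot\vartheta=1-\sigma\vartheta$, inequality (23) gives

$$
M\dot F\le\sigma\left(4-\vartheta/4\right)F .
$$

Where $\vartheta\le16$, and in particular at $s=0$, we have $F\le C$. Where $\vartheta>16$ and $F>0$, we have $\dot F\le0$. Hence $F\le C$ on $[0,t]$.

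Inequality (23) also gives $M\frac{d}{dt}(Z/M^4)\le-\frac14Z/M^4$. Here $Z(0)\le Cd_0^2$ and $M$ is nondecreasing. With $M=M(t)$, the two estimates yield

$$
\sqrt{U(t)}\le C\min\{1,M^2d_0\}\,e^{-t/(8M)}+C\varepsilon M^2. \tag{24}
$$

*Step 4: the original errors.* We have $|\tilde V|^2\le3U$, and then $|\tilde z|\le C\sqrt U/M$ by (13).

For the altitude, (6) gives $\dot P_h\le1+2\kappa|\hat z|\sqrt{pP_h}-P_h^2$. This is negative when $P_h\ge CM$. So $P_h\le CM$, and $\kappa^2\tilde h^2\le P_h\mathcal V\le CU$.

For the attitude, $\hat RR^\top=\mathcal F(e_3,m_{\mathcal I})\mathcal F(R\hat z,Ry_m)^\top$ whenever $\hat z\times y_m\ne0$. The map $\mathcal F$ is smooth near $(e_3,m_{\mathcal I})$, and $\|\hat R-R\|\le2$ always holds. Therefore $\|\hat R-R\|\le C(|\tilde z|+\varepsilon)$.

Finally, $e^{-t/(8M)}/M\le Ce^{-t/(16M)}/(1+t)$. The bounds (18)–(20) now follow from (24) and $M\le CL$. ∎

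**Corollary 1.** *Let Assumption 1 hold with $\varepsilon=0$.*

1. *If $(A^\star,C^\star)$ is uniformly observable, there are $K,\gamma>0$ such that all errors are at most $Kd_0e^{-\gamma t}$, for every initial guess.*
2. *If the flight has excitation times $L(t)$ on $[0,t]$ with $L(t)/t\to0$, all errors tend to zero.*
3. *On every flight, $\|\hat R-R\|\le C/(1+t)$.*

*Proof.* For the first claim, use Lemma 1 and (20). For the second, use (18)–(19). For the third, take $L=1+t$ in (19). ∎

The first claim is the global counterpart of the theorem of Tchonkeu et al. (2025). The second goes beyond its hypothesis, as the following example shows.

Take one forward probe, level attitude, and heading $\psi(s)=(1+s)^{-k}\sin s$ with $0<k<1$. On each window of length $2\pi$ in $[0,t]$, we have $\psi\ge\frac12(1+t)^{-k}$ for at least a third of the time, and $\psi\le-\frac12(1+t)^{-k}$ for another third. Since $|\psi|\le1$, condition (16) holds with $\mu=c(1+t)^{-2k}$. All errors are therefore $O(\exp(-ct^{1-k}))$. Yet UO fails, and for $k>1/2$ the lateral excitation energy $\int_0^\infty\sin^2\psi\,ds$ is finite.

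## 6. Optimality of the Error Bounds

In this section, an estimator is any function of the measurement record on $[0,t]$. It may depend on $T,\mu,\varepsilon$ and $\bar v$.

**Theorem 2.** *Suppose there is one probe. Let $T\ge1$, $0<\mu\le1/100$, $L_0=T/\sqrt\mu$ and $\varepsilon L_0^2\le1$. Consider the worst-case errors at time $t$ of any estimator, over the flights that satisfy Assumption 1 and are $(T,\mu)$-exciting on $[0,t]$.*

*(a) If $t\le cL_0$, they are at least $c$ for $V_a$ and $c/(1+t)$ for $R$, even when $\varepsilon=0$.*

*(b) If $t\ge T$, they are at least $c\varepsilon\ell^2$ for $V_a$ and $c\varepsilon\ell$ for $R$, where $\ell=\max\{T,\mu^{-1/2}\}$.*

*(c) If the estimator does not use the magnetometer, they are at least $c\varepsilon L_0^2$ for $V_a$ and $c\varepsilon L_0$ for $z$.*

*Proof.* We use the usual two-point argument: if two admissible flights produce the same record, then on one of them the error is at least half their separation. All flights below have $n_w=0$, $n_h=0$ and $h(0)=0$. The probe direction is $b$.

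We need one elementary fact. Suppose a planar unit vector $u$ turns in one direction at rate at least $\Omega$ during a window of length $T$, through a total angle of at most $\pi/2$. Then

$$
\frac1T\int(u^\top\alpha)^2ds\ge\frac{(\Omega T)^2}{80}|\alpha|^2\qquad(\alpha\in\mathbb R^2). \tag{25}
$$

Indeed, the angle between $u$ and the line $\alpha^\perp$ is at least $\Omega T/4$ on half of the window. There $|u^\top\alpha|\ge\Omega T|\alpha|/(2\pi)$.

For (a) and (b), put $E=e_3\times m_{\mathcal I}$ and $\rho=|E|$. By Rodrigues' formula,

$$
\exp(\mp\theta m_{\mathcal I}^\times)e_3=f_\theta\pm\sin\theta\,E,\qquad f_\theta=\cos\theta\,e_3+(1-\cos\theta)(e_3^\top m_{\mathcal I})m_{\mathcal I},
$$

and $f_\theta\perp E$. Given functions $\theta,R_0,v_0,w$ of time $s$, define two flights by

$$
R_\pm=\exp(\pm\theta m_{\mathcal I}^\times)R_0,\qquad V_\pm=R_0^\top(v_0\pm w),
$$

with $\omega_\pm,a_\pm,h_\pm$ determined by (2). Their magnetometer readings agree, and

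$$
\begin{aligned}
\tfrac12R_0(\omega_+-\omega_-)&=\dot\theta\,m_{\mathcal I},\\
\tfrac12R_0(a_+-a_-)&=\dot w+\dot\theta\,m_{\mathcal I}\times v_0-g\sin\theta\,E,\\
\tfrac12(\dot h_+-\dot h_-)&=f_\theta^\top w+\sin\theta\,E^\top v_0,\\
\tfrac12b^\top(V_+-V_-)&=(R_0b)^\top w .
\end{aligned}\tag{26}
$$

If the first two lines have norm at most $\varepsilon$ and the last two vanish, the average of the two exact records is admissible for both flights. The separations are $\|R_+-R_-\|=2|\sin\theta|$ and $|V_+-V_-|=2|w|$.

*(a)* Let $v_0=0$ and $w_0=\min\{\bar v,g\rho\}/2$. Fix $\theta\in(0,\pi/6]$ by $\sin\theta=w_0/(g\rho(1+t))$. Choose a unit vector $n$ orthogonal to $f_\theta$ and $E$, and set

$$
w(s)=w_0\left(n+\frac{s}{1+t}\,\frac E\rho\right).
$$

Choose $R_0(s)$ smoothly so that $R_0b$ lies in the plane $f_\theta^\perp$ and is orthogonal to $w$. Then all four lines of (26) vanish, and $w_0\le|w|\le\bar v$.

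If $t<T$, the excitation condition is empty. Otherwise, $R_0b$ turns at rate at least $1/(4t)$, through at most $\pi/4$ in total. The planes $\exp(\mp\theta m_{\mathcal I}^\times)e_3^\perp$ make an angle of at most $\pi/6$ with $f_\theta^\perp$. So (25) gives (16) at level $cT^2/t^2$, which is at least $\mu$ when $t/L_0$ is below a constant.

*(b), case $\ell=T$.* Take

$$
v_0=0,\qquad \theta(s)=c\varepsilon\,(s-t+T/2)_+,\qquad w(s)=gE\int_0^s\sin\theta .
$$

Let $R_0b$ be horizontal. It turns at rate $2\pi/T$ until time $t-T/2$, and afterwards stays fixed and orthogonal to $E$. The first half of every window contains a half turn with $\theta=0$, so (16) holds at level $1/4$.

Only the first line of (26) is nonzero, and its norm is at most $c\varepsilon$. At time $t$, the angle $\theta$ has order $c\varepsilon T$ and $|w|$ has order $c\varepsilon T^2$. Since $\varepsilon T^2\le1$, the airspeed bound holds for small $c$.

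*(b), case $\ell=\mu^{-1/2}$.* Define $\phi\in(0,\pi/2)$ by $\sin\phi=4\sqrt\mu$. Put $\tau=\bar v/(2g\tan\phi)$, which has order $\ell$. Take

$$
\sin\theta(s)=c\varepsilon\tau e^{(s-t)/\tau},\qquad w=g\tau\sin\theta\,(E-\rho\tan\phi\,e_3),\qquad v_0=\frac{\bar v}{2\rho}(f_\theta^\top e_3)E .
$$

Since $\varepsilon\ell^2\le1$, a small $c$ gives $0\le\theta\le\sqrt\mu$ and $|w|\le\bar v/2$. Also $|v_0|\le\bar v/2$.

Let $R_0b$ turn at rate $\pi$ in the fixed plane orthogonal to $E-\rho\tan\phi\,e_3$. The last two lines of (26) vanish. The first two are $O(\sin\theta/\tau)$, hence at most $\varepsilon$ for small $c$.

On a unit interval $I$, we have $\|(R_0b)^\top J\alpha\|_I^2\ge\frac12\sin^2\phi\,|\alpha|^2=8\mu|\alpha|^2$. Since $|R_\pm b-R_0b|\le\sqrt\mu$, both flights satisfy $\|\Pi\alpha\|_I^2\ge2\mu|\alpha|^2$. A window of length $T$ contains at least $T/2$ non-overlapping unit intervals, so (16) holds. At time $t$, the separations have orders $\varepsilon\ell$ and $\varepsilon\ell^2$.

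*(c)* Choose body axes with $b=e_1$. Let $\Omega=13/L_0$ and $\sin\theta=c\varepsilon L_0\le1/2$. Consider the two steady turns

$$
z_\pm=\cos\theta\,e_3\pm\sin\theta\,e_1,\qquad \omega_\pm=\Omega z_\pm,\qquad V_\pm=\mp\frac{g\tan\theta}{\Omega}\,e_2 .
$$

By (2), both have $a=-ge_3/\cos\theta$, $\dot h=0$ and $b^\top V_\pm=0$. For small $c$, the gyro record $\Omega\cos\theta\,e_3$ has error $13c\varepsilon\le\varepsilon$ on each flight, and $|V_\pm|\le\bar v$.

The horizontal projection of the probe has length $\cos\theta$ and turns at rate $\Omega$, with $\Omega T=13\sqrt\mu\le\pi/2$. So (25) gives (16). The separations of $z_\pm$ and $V_\pm$ have orders $\varepsilon L_0$ and $\varepsilon L_0^2$. ∎

For $\mu=1/100$, the numbers $\ell$ and $L_0$ are comparable. By Lemma 1, the orders $L$, $\varepsilon L^2$ and $\varepsilon L$ in Theorem 1 therefore cannot be improved as functions of $L$. The restriction $\varepsilon L^2\le c$ also has the right order: once $\varepsilon L^2$ is of order one, so is the worst-case air-velocity error of every estimator.

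In terms of $(T,\mu)$, the settling time $T/\sqrt\mu$ is sharp jointly. The noise gains are sharp in each parameter when the other is fixed. They are sharp jointly among estimators whose tilt and air velocity do not use the magnetometer, as is the case for (5). We do not determine whether the magnetometer lowers these gains when $T$ and $1/\mu$ are both large.

## 7. Conclusion

Given an airspeed bound, one observer turns the local guarantee for Pitot and barometric aiding into a global one, and it tolerates vanishing excitation when the data are exact. For a single probe, its settling time and noise gains have the best possible order in the excitation time, which it does not need to know.

The results are in continuous time, and sensor biases are counted in $\varepsilon$ rather than estimated. The averaging time never decreases, so the bounds reflect the least excited part of the past flight. Bounds that depend only on recent excitation are left for future work.

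## Appendix A. Proof of Lemma 1

Let $I\subset[0,t]$ have length $\Delta$, and let $I'\subset I$ have length $T$ and satisfy (16). Put $\mathcal E=\|\dot\xi\|_I^2+\|\Pi\xi\|_I^2$, and let $\alpha$ be the value of $\xi$ at a point of $I'$. Since $\|\xi-\alpha\|_{I'}\le T\|\dot\xi\|_I$,

$$
\sqrt{\mu T}\,|\alpha|\le\|\Pi\alpha\|_{I'}\le\|\Pi\xi\|_I+\|B\|\,T\|\dot\xi\|_I\le CT\sqrt{\mathcal E}.
$$

Consequently,

$$
\|\xi\|_I\le\sqrt\Delta\,|\alpha|+\Delta\|\dot\xi\|_I\le C\left(\sqrt{\Delta T/\mu}+\Delta\right)\sqrt{\mathcal E}.
$$

A longer interval is covered by subintervals of length $\Delta$, with almost every point lying in at most two of them. Squaring and summing gives (4). ∎

## Appendix B. Proof of Lemma 2

On the set $P>0$, $M>0$, the observer equations are measurable in time and locally Lipschitz in the state. So there is a unique maximal solution. We prove (17) on its domain.

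If $|\hat V_a|\ge2\bar v$, then (8) gives $\hat V_a^\top\dot{\hat V}_a\le0$. Hence $|\hat V_a|\le2\bar v$ and $|\tilde V|\le3\bar v$.

The upper left block of $AP+PA^\top$ has zero trace, so $\dot p\le3$. Whenever $p\ge M/12$, we have $\dot M=1$, and then $3M-p$ does not decrease. Since $p(0)=4<3M(0)$, it follows that $p\le3M$.

By (13), the function $\varphi=|\zeta|-C_0\varepsilon M^2$ satisfies, almost everywhere,

$$
\dot\varphi\le-\frac{1-\sigma}{M}(|\zeta|-3\bar v)+(1-2\sigma)C_0\varepsilon M\le-\frac{1-\sigma}{M}(\varphi-3\bar v).
$$

Thus $\varphi\le\max\{|\zeta(0)|,3\bar v\}\le C$. This bounds $\zeta$, and the bound on $\tilde z$ follows from (13).

It remains to exclude finite escape. On a bounded time interval, $M$, $\hat z$ and $A$ are bounded. Dropping the negative quadratic terms in (6) and (14) and applying Grönwall's inequality bounds $P$ and $P^{-1}$. Finally, (15) gives $\dot{\mathcal V}\le C(|\tilde z|+\varepsilon)^2$, which bounds $\hat h$. ∎

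## Appendix C. Proof of Lemma 3

We first show that there are $c_1,C_1$ such that, for every interval $I=[s-L,s]\subset[0,t]$,

$$
\varepsilon+|\tilde z|\le c_1/L\ \text{ on }I\quad\Longrightarrow\quad p(s)\le C_1L. \tag{C.1}
$$

Let $\eta=(\eta_v,\eta_h)$ solve $\dot\eta=A\eta+u$ on $I$, with $u=P^{-1}\eta$ and an arbitrary final value $\eta(s)$. By (14), $\frac{d}{dt}(\eta^\top P^{-1}\eta)=|u|^2+|H\eta|^2$. Therefore

$$
\mathcal J:=\|u\|_I^2+\|H\eta\|_I^2\le\eta(s)^\top P(s)^{-1}\eta(s).
$$

Set $\xi=R\eta_v$, $\xi_3=e_3^\top\xi$ and $N=\sqrt{\mathcal J}+(c_1/L)\|\xi\|_I$. Then

$$
\dot\xi=R(u_v-n_\omega\times\eta_v),\qquad \dot\eta_h-\kappa\xi_3=\kappa\tilde z^\top\eta_v+u_h .
$$

Under the hypothesis of (C.1), it follows that

$$
\|\dot\xi\|_I+\|B^\top R^\top\xi\|_I+\|\eta_h\|_I+\|\dot\eta_h-\kappa\xi_3\|_I\le CN, \tag{C.2}
$$

with $C$ independent of $c_1$.

To bound the vertical component, divide $I$ into pieces of length between $1$ and $2$. On each piece, choose a $C^1$ function $\chi$ that vanishes at the ends, has integral one, and satisfies $|\chi|+|\dot\chi|\le C$. Integration by parts gives

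$$
\kappa\int\chi\xi_3=-\int\dot\chi\,\eta_h-\int\chi\,(\dot\eta_h-\kappa\xi_3).
$$

On that piece, $\xi_3$ differs from $\int\chi\xi_3$ by at most $C$ times the $L^2$ norm of $\dot\xi$ there. Squaring, summing and using (C.2), we get $\|\xi_3\|_I\le CN$.

For the horizontal component, apply (4) to $J^\top\xi$, noting that

$$
\Pi J^\top\xi=B^\top R^\top\xi-B^\top R^\top e_3\,\xi_3 .
$$

Together with the vertical bound, this gives $\|\xi\|_I\le CLN=CL\sqrt{\mathcal J}+Cc_1\|\xi\|_I$. Fix $c_1$ with $Cc_1\le1/2$. Then $\|\xi\|_I\le CL\sqrt{\mathcal J}$ and $N\le C\sqrt{\mathcal J}$, so

$$
|\eta_v(s)|\le L^{-1/2}\|\xi\|_I+L^{1/2}\|\dot\xi\|_I\le C\sqrt{L\mathcal J}.
$$

Take $\eta(s)=P(s)(\alpha,0)$ for a unit vector $\alpha\in\mathbb R^3$. This yields $|P_v\alpha|^2\le CL\,\alpha^\top P_v\alpha$ at time $s$. Hence $\|P_v(s)\|\le CL$, which proves (C.1).

Now let $\Lambda=\max\{8,24C_1,2C_2/c_1\}$. If $\varepsilon L^2\le c$ with $c$ small, then (17) gives $\varepsilon+|\tilde z|\le c_1/L$ whenever $\Lambda L\le M\le(\Lambda+2)L$.

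Suppose that $(\Lambda+1)L<M(s)<(\Lambda+2)L$ at some $s\le t$. Since $M(0)\le\Lambda L$ and $0\le\dot M\le1$, we have $s>L$, and $\Lambda L\le M\le(\Lambda+2)L$ on $[s-L,s]$. By (C.1), $p(s)\le C_1L\le M(s)/24$, so $\dot M(s)=0$.

The $C^1$ function $M$ thus has zero derivative whenever it lies in this open range, and so it cannot enter the range. Therefore $M\le(\Lambda+1)L$ on $[0,t]$. Taking also $c\le(\Lambda+1)^{-2}$ gives $\varepsilon M^2\le1$. ∎
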